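# Overlap Thresholds in Learning a Single Convolutional Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convolutional network with one filter of length $r$, stride $s$, and unknown output weights is known to be learnable in polynomial time from symmetric isotropic inputs if its overlap $\rho=r/s$ is smaller than two. This paper determines what happens for larger overlap. For inputs of dimension $n$ and norm at most $B$, we give a proper learning algorithm that reaches error $\varepsilon$ in time $(nB/\varepsilon)^{O(\rho)}$. We then show that, under the learning with errors assumption, every algorithm needs time $(nB/\varepsilon)^{\Omega(\rho)}$, even if the labels are exact and the output weights are known. For Gaussian inputs and zero-mean label noise, the threshold moves from constant to logarithmic overlap. Here we give an algorithm with running time $2^{O(\rho)}\mathrm{poly}(n/\varepsilon)$ and, assuming that sparse noisy parities are hard, rule out polynomial time for $\rho=\omega(\log n\log\log n)$. Both lower bounds combine a low-pass filter with high-pass output weights, and both apply to arbitrary algorithms.

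## 1. INTRODUCTION

Convolutional layers apply the same filter to many patches of the input, and in practice these patches usually overlap. The simplest network of this kind consists of one filter of length $r$, applied with stride $s$, followed by rectified linear units (ReLUs) and a linear output layer. Its overlap $\rho=r/s$ is the number of patches containing a typical input coordinate. Learning such a network is hard for arbitrary input distributions, even without overlap [1, 2]. It is therefore natural to ask for the mildest assumptions under which it can be learned efficiently [3].

For Gaussian inputs and disjoint patches, gradient methods succeed [1, 4, 5]. Goel, Klivans, and Meka [3] handle overlapping patches, symmetric inputs, and zero-mean label noise, provided that the output layer is an average. Du and Goel [6] learn the filter together with unknown output weights from symmetric, isotropic, bounded inputs. They require $s\ge\lfloor r/2\rfloor+1$, that is, $\rho<2$, because their method starts from coordinates that belong to only one patch. This leaves open whether the restriction on the stride can be removed.

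Results for general one-hidden-layer networks do not answer this question. For Gaussian inputs, polynomial time is achievable if the output weights are positive [7, 8], whereas the algorithm in [9] for arbitrary signs is exponential in the number of units. The lower bounds in [10, 11] and their convolutional counterparts in [12] concern correlational statistical queries and networks with many freely chosen weight vectors. The lattice-based lower bounds in [13, 14] use noisy labels and parallel units with different biases. Our networks have no biases, and their weight vectors are distinct shifts of a single filter.

*Contributions.* In the setting of [6], we show that the complexity of learning is $(nB/\varepsilon)^{\Theta(\rho)}$, where the lower bound assumes hardness of learning with errors (LWE). Thus every constant overlap admits a polynomial-time algorithm, but no polynomial covers all overlaps. For Gaussian inputs with the label noise allowed in [3], we locate the limit of polynomial-time learnability between overlap $\log n$ and overlap $\log n\log\log n$, where the lower bound assumes hardness of sparse noisy parities. We do not close this $\log\log n$ gap, and our Gaussian lower bound does not cover noiseless labels.

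## 2. NETWORK AND LEARNING MODEL

We split the filter into blocks $w_0,\dots,w_{\rho-1}\in\mathbb R^s$ and the input into blocks $x_0,\dots,x_{m+\rho-2}\in\mathbb R^s$, so that $n=(m+\rho-1)s$. The $i$-th entries of all blocks form the $i$-th *channel*. With $\sigma(u):=\max\{u,0\}$, the network is

$$
f(x)=f_{w,a}(x):=\sum_{t=0}^{m-1}a_t\,\sigma(u_t),\qquad u_t:=\sum_{j=0}^{\rho-1}\langle w_j,x_{t+j}\rangle=:\langle v_t,x\rangle .
\tag{1}
$$

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_{L^2}$ for the root mean square over the input. Networks are normalized by $\|w\|\le1$ and $\|a\|_1\le1$. By homogeneity, we may take $\|w\|=1$ in the analysis of our algorithms. We consider two input models:

i) *Isotropic inputs*: The law of $x$ is unknown and satisfies $x\sim-x$, $\mathbb E[xx^\top]=I$, and $\|x\|\le B$. These are the assumptions of [6].

ii) *Gaussian inputs*: $x\sim\mathcal N(0,I)$. Here we set $B:=2$.

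Labels satisfy $\mathbb E[y\,|\,x]=f(x)$ and $\mathbb E[y^4]\le B^2$, which includes the noiseless case $y=f(x)$. A learner receives independent examples $(x,y)$ and $\varepsilon\in(0,1)$. With probability at least $2/3$, it must return a hypothesis $\hat f$, evaluable within its time bound, with $\|\hat f-f\|_{L^2}\le\varepsilon$. It is *proper* if $\hat f$ has the form (1).

Our upper bounds count operations on real numbers, and our lower bounds concern ordinary randomized algorithms. If $s$ does not divide $r$, our algorithms apply with $\rho=\lceil r/s\rceil$: pad the filter with zeros, pad the input with independent random signs or Gaussians, and truncate all candidate filters to length $r$.

Both algorithms produce a list of candidate filters and then use the following standard step.

**Lemma 1.** *Suppose we are given a nonempty list of $N$ filters of norm at most one, and that either $\|f\|_{L^2}\le\varepsilon/2$ or the list contains a filter within distance $\varepsilon/2$ of $w$. Then, with probability at least $5/6$, a network of error at most $\varepsilon$ can be found in time $\mathrm{poly}(N,n,B,1/\varepsilon)$.*

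*Proof.* Isotropy gives $\|f_{w',a}-f_{w,a}\|_{L^2}\le\|w'-w\|$. Hence some listed $w'$ and some $a'$ with $\|a'\|_1\le1$ have error at most $\varepsilon/2$. For fixed $w'$,

$$
\|f_{w',a'}-f\|_{L^2}^2-\|f\|_{L^2}^2=\sum_{t,t'}a'_ta'_{t'}\,\mathbb E[\sigma(u'_t)\sigma(u'_{t'})]-2\sum_ta'_t\,\mathbb E[y\,\sigma(u'_t)].
$$

The variables under the expectations have variance at most $B^2$. By Chebyshev's inequality, polynomially many examples estimate all these expectations, for all listed filters, to within $\varepsilon^2/16$. The empirical objectives are convex in $a'$ and accurate to within $3\varepsilon^2/16$. Minimize each over the $\ell^1$-ball to accuracy $\varepsilon^2/4$ and keep the best. Its squared error is at most $(\frac14+\frac38+\frac14)\varepsilon^2$. ∎

We shall also need the Mahler measure of a polynomial $Q(\zeta)=c\prod_i(\zeta-\zeta_i)$, which by Jensen's formula has the two expressions

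$$
\mathcal M(Q):=|c|\prod_i\max\{1,|\zeta_i|\}=\exp\Big(\frac1{2\pi}\int_{-\pi}^{\pi}\log|Q(e^{i\theta})|\,d\theta\Big).
$$

Expanding the product shows that the coefficient sequence satisfies

$$
\|Q\|_1\le2^{\deg Q}\mathcal M(Q).
\tag{2}
$$

## 3. LEARNING FROM ISOTROPIC INPUTS

Our first result extends [6] to every constant overlap. Its proof uses the cross-relation between channels known from blind system identification [15]. We do not need the channels to be coprime, because a list of candidates suffices.

**Theorem 1.** *For isotropic inputs, the network (1) can be learned properly in time $(nB/\varepsilon)^{O(\rho)}$.*

*Proof.* We first show that sequences $A$ and $Q$ of lengths $\ell$ and $\rho$ satisfy

$$
\|A*Q\|\ge\big(2(\ell+\rho)\big)^{-\rho}\|A\|\,\|Q\|.
\tag{3}
$$

Identify sequences with polynomials, and let $\zeta_i$ be a root of $Q$. We recover $A$ from $(\zeta-\zeta_i)A$ by long division, starting from the top if $|\zeta_i|\le1$ and from the bottom otherwise. This writes $A$ as a truncated sum of $\ell$ shifts of $(\zeta-\zeta_i)A$, with weights of modulus at most $1/\max\{1,|\zeta_i|\}$. Hence

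$$
\|(\zeta-\zeta_i)A\|\ge\ell^{-1}\max\{1,|\zeta_i|\}\,\|A\|.
$$

Iterating over the roots and applying (2) gives (3).

By Lemma 1, we may assume $\|f\|_{L^2}>\varepsilon/2$, so that $\|a\|\ge\varepsilon/(2\sqrt n)$. Symmetry and isotropy yield

$$
p:=2\,\mathbb E[yx]=\sum_ta_tv_t.
$$

With superscripts denoting channels, this says $p^{(j)}=a*w^{(j)}$. Consequently,

$$
p^{(i)}*w^{(j)}=p^{(j)}*w^{(i)}\qquad\text{for all }i,j.
\tag{4}
$$

Fix $i$ with $\|w^{(i)}\|\ge n^{-1/2}$. Two applications of (3) show that convolution with $p^{(i)}$, acting on $\mathbb R^\rho$, has smallest singular value at least $\tau:=\varepsilon(6n)^{-3\rho}$.

Set $\eta:=\varepsilon\tau/(16\sqrt n)$. From $(nB/\varepsilon)^{O(\rho)}$ examples we obtain, with probability at least $5/6$, an estimate $\hat p$ with $\|\hat p-p\|_1\le\eta$. The operator $T$ of convolution with $\hat p^{(i)}$ is then injective on $\mathbb R^\rho$, and its pseudoinverse satisfies $\|T^+\|\le2/\tau$. Define a linear map $\mathcal L_i$ from $\mathbb R^\rho$ to the space of filters by

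$$
(\mathcal L_ig)^{(j)}:=T^+(\hat p^{(j)}*g).
$$

By (4), the $j$-th channel of $\mathcal L_iw^{(i)}-w$, which equals $T^+(\hat p^{(j)}*w^{(i)}-\hat p^{(i)}*w^{(j)})$, has norm at most $4\eta/\tau$. Thus $w$ lies within $\varepsilon/4$ of the range of $\mathcal L_i$, a known subspace of dimension at most $\rho$.

For every $i$, list an $\varepsilon/4$-net of the unit ball of this subspace. The list has size $(n/\varepsilon)^{O(\rho)}$, and Lemma 1 completes the proof. ∎

## 4. HARDNESS FOR ISOTROPIC INPUTS AND EXACT LABELS

We now show that the exponent in Theorem 1 has the right order. We use LWE with a binary secret.

**Assumption 1.** There are a polynomially bounded modulus $q=q(d)\ge8$ and a distribution of integer errors $\nu$, with $|\nu|\le q/8$, for which the following holds. For uniform $z\in\{0,1\}^d$, no polynomial-time algorithm distinguishes independent samples $(\xi,\langle z,\xi\rangle+\nu)\in\mathbb Z_q^{d+1}$, with $\xi$ uniform, from uniform samples with advantage $1/2$ for all large $d$.

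For suitable $q$ and truncated discrete Gaussian errors, this follows from standard LWE [16] by the reductions in [17, 18].

**Theorem 2.** *Let Assumption 1 hold and fix $\rho\ge11$. No polynomial-time algorithm learns networks of overlap $\rho$ from isotropic inputs using at most $(nB/\varepsilon)^{\rho/20}$ examples. This is true even if the labels are exact and the output weights are given to the learner.*

As in [19], the network will decrypt ciphertexts contained in its input. The obstacle is that symmetry and isotropy always reveal $\sum_ta_tv_t$. We make the secret part of this vector very small by separating the spectra of the filter and the output weights. Exact labels would still expose it, so we cover it with an encrypted random integer. Simulating this cover requires encryptions of affine functions of the key, which we obtain by the technique of [20].

*Proof.* Let $K:=(d+1)q$, let $M$ be the smallest power of two with $M\ge K^2$, and define $L$ by $2^L=M^{\rho-3}$. Throughout, $d$ is large in terms of $\rho$.

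Put $\bar z:=(-z,1)$ and $\Delta:=\lfloor q/2\rfloor$. An *encryption* of a bit $\beta$ is a random $c\in\{0,\dots,q-1\}^{d+1}$ whose first $d$ entries are uniform and which satisfies $\langle\bar z,c\rangle\equiv\nu+\beta\Delta\pmod q$, with an independent error $\nu$. Let $J$ be the set of integers in $[-K,K]$ at distance more than $q/4$ from $q\mathbb Z$. Then $J=-J$, and $\langle\bar z,c\rangle\in J$ if and only if $\beta=1$.

*i) The network.* Let $s:=d+2$. We call the first $d+1$ entries of a block its *data* and the last entry its *offset*. Postponing normalization, define

$$
w_j:=(h_j\bar z,\ \mathbf 1_{j=0}),\qquad h_j:=\binom{\rho-1}{j},\qquad
\sum_ta_t(-\zeta)^t:=\frac{1-\zeta^{\rho M}}{1-\zeta}\Big(\frac{1-\zeta^M}{1-\zeta}\Big)^{\rho-1}.
$$

Then $n=(2\rho-1)M(d+2)\le M^2$. The integer sequence $b:=a*h$ satisfies

$$
\sum_tb_t(-\zeta)^t=\frac{1-\zeta^{\rho M}}{1-\zeta}\,(1-\zeta^M)^{\rho-1}.
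$$

Hence $|b_t|\le2^\rho$ for all $t$. On the interval $\mathcal I:=[(\rho-1)M,\rho M)$, we have

$$
b_t=0,\qquad a_t=(-1)^tM^{\rho-1}.
$$

Suppose $x$ is supported on block $t$, with data $c$ and offset $o$. Since $h_j\ge0$ and $h_0=1$,

$$
f(x)=b_t\,\sigma(\langle\bar z,c\rangle)+a_t\big[\sigma(\langle\bar z,c\rangle+o)-\sigma(\langle\bar z,c\rangle)\big].
\tag{5}
$$

Contributions of blocks at mutual distance at least $\rho$ add, because no unit sees two of them.

*ii) Encrypted inputs.* Let $G=\sum_{l<L}2^l\beta_l$, and let $c_l$ be independent encryptions of its bits. Choose $4L|J|$ blocks in $\mathcal I$, called *slots*. They form a progression with step $2\rho+1$, start at an even index, and have distance at least $\rho$ from the complement of $\mathcal I$. They fit because $L|J|=O(K\log K)$ and $M\ge K^2$.

Assign four consecutive slots to each pair $(l,j)$ with $l<L$ and $j\in J$. Fill them with $2^lM^{1-\rho}$ times

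$$
(c_l,\,1-j),\qquad(c_l,\,-j),\qquad(c_l,\,-1-j),\qquad(c_l,\,-j).
$$

The signs of $a_t$ on these slots are $+,-,+,-$. By (5), with $k:=\langle\bar z,c_l\rangle\in\mathbb Z$, the four slots contribute

$$
2^l\big[\sigma(k-j+1)-2\sigma(k-j)+\sigma(k-j-1)\big]=2^l\,\mathbf 1_{k=j}.
$$

Write the resulting input as $P+O$, where $P$ contains the data and $O$ the offsets. Negating $P$ replaces $k$ by $-k$ in this expression, and negating $O$ replaces $j$ by $-j$. Since $J=-J$, all four sign choices give

$$
f(\pm P\pm O)=G.
\tag{6}
$$

The entries of $P$ and $O$ have modulus at most $1/M$. Therefore $\Sigma:=\frac12(PP^\top+OO^\top)$ satisfies $\sum_j|\Sigma_{ij}|\le1/2$ for every $i$.

*iii) The input distribution.* Call a coordinate *exposed* if it is a data coordinate of a block outside $\mathcal I$. Draw $G$ uniformly from $\{0,\dots,2^L-1\}$ and form $P$, $O$, and $\Sigma$. Then draw $x$ as follows, where all signs are independent and uniform and $\mathbf e_i$ denotes a coordinate vector.

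- With probability $1/2$, set $x=\pm P\pm O+Z$. For each exposed $i$, we take $Z=\pm n\mathbf e_i$ with conditional probability $2n^{-2}$, and otherwise $Z=0$. We call this the *main case*.
- For each pair $i<j$, with probability $n^{-2}|\Sigma_{ij}|$, set $x=\pm n(\mathbf e_i-\operatorname{sgn}(\Sigma_{ij})\mathbf e_j)$.
- For each $i$ that is not exposed, with probability $n^{-2}(1-\sum_j|\Sigma_{ij}|)$, set $x=\pm n\mathbf e_i$.
- Otherwise, set $x=0$.

The second and third cases have total probability at most $1/n$, so the distribution is well defined. Given $P$ and $O$, the main case contributes $\Sigma+\sum_{i\text{ exposed}}\mathbf e_i\mathbf e_i^\top$ to the second moment. The second case cancels the off-diagonal entries, and the third completes the diagonal to one. Thus $x$ is symmetric, $\mathbb E[xx^\top]=I$, and $\|x\|\le B:=2n$.

*iv) Simulation without the key.* Adding $\beta\Delta\mathbf e_{d+1}$ to an LWE sample encrypts a known bit $\beta$. Outside the main case, we can therefore generate $x$. We can also compute its label. Indeed, either $x$ consists of offsets only, and $f(x)$ does not involve $z$, or $x$ consists of data in one block of $\mathcal I$ or in two slots, and $f(x)=0$ by (5).

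In the main case, (6) gives $f(x)=G+f(Z)$. By (5), $f(Z)$ is an integer of modulus at most $2^\rho n$. Given $Z$, it is a known function of at most one key bit $z_i$. We first draw $Z$ and an independent uniform $Y\in\{0,\dots,2^L-1\}$, and implicitly define

$$
G:=\big(Y-f(Z)\big)\bmod2^L.
$$

This integer is uniform and independent of $Z$, as required. For each of its bits, we can compute the values $\beta^0$ and $\beta^1$ that it takes for $z_i=0$ and $z_i=1$. Add

$$
\Delta\big(\beta^0\mathbf e_{d+1}-(\beta^1-\beta^0)\mathbf e_i\big)
$$

modulo $q$ to a fresh LWE sample. Its first $d$ entries stay uniform, and its inner product with $\bar z$ increases by $\Delta(\beta^0+(\beta^1-\beta^0)z_i)$. We thus obtain an encryption of the correct bit, and $x$ has exactly the distribution in iii).

We report the label $Y$. It equals $f(x)$ unless $Y-f(Z)\notin[0,2^L)$, which has probability at most $2^\rho n2^{-L}\le2^\rho M^{5-\rho}$. All numbers involved are rational with logarithmically many bits, so the simulation takes polynomial time, up to an exponentially small sampling error.

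*v) The distinguisher.* We have $\|a\|_1=\rho M^\rho$ and $\|w\|\le M/\rho$. Dividing $f$ and all labels by $M^{\rho+1}$ therefore normalizes the network. Run the learner, within its time bound, with $\varepsilon:=M^{-5}$. Since $nB/\varepsilon\le M^{10}$, it uses at most $M^{\rho/2}$ examples. Then simulate a fresh example $(x,y)$ from the main case, and accept if

$$
|\hat f(x)-y|\le M^{-4}/20.
$$

For LWE samples, all labels are exact with probability $1-O(M^{5-\rho/2})=1-o(1)$. If the learner succeeds, Markov's inequality bounds the probability that $|\hat f(x)-f(x)|>M^{-4}/20$ by $800M^{-2}$. We therefore accept with probability at least $2/3-o(1)$.

For uniform samples, the fresh ciphertexts are independent of $Y$. The label $y$ is then uniform on $2^L$ equally spaced points in $[0,M^{-4})$ and independent of $\hat f(x)$. We accept with probability at most $1/10+o(1)$. This contradicts Assumption 1. ∎

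A network of stride $s$ is also a network of stride one in which some output weights vanish. Theorem 2 hence rules out running time $\mathrm{poly}(n,B,1/\varepsilon)$ at stride one. In particular, the guarantee of [3] for average pooling does not extend to arbitrary known output weights.

## 5. LEARNING FROM GAUSSIAN INPUTS

Gaussian inputs give access to higher tensor powers of the vectors $v_t$. Taking the tensor square convolves the power spectrum of the filter with itself, which fills in its zeros. We exploit this with a matrix pencil, as in [21] and its application to ReLU networks in [22]. The pencil below separates the units by position and needs no lower bound on the individual output weights.

**Theorem 3.** *For Gaussian inputs, the network (1) can be learned properly in time $2^{O(\rho)}\mathrm{poly}(n/\varepsilon)$.*

*Proof.* Let $V$ have columns $v_t\otimes v_t$, and let $\mu(\theta):=\|\sum_jw_je^{ij\theta}\|^2$. The Toeplitz matrix $(\langle v_t,v_{t'}\rangle)$ has symbol $\mu$. Hence $V^\top V$ has symbol $\mu*\mu$, with convolution normalized by $1/(2\pi)$.

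Now $e^{i(\rho-1)\theta}\mu(\theta)$ is a polynomial in $e^{i\theta}$ of degree at most $2\rho-2$, with one coefficient equal to $\|w\|^2=1$. By (2), its Mahler measure is at least $4^{-\rho}$. Jensen's inequality gives

$$
(\mu*\mu)(\theta)\ge\exp\Big(\frac1\pi\int_{-\pi}^{\pi}\log\mu\Big)\ge16^{-\rho}.
$$

The smallest singular value of $V$ is therefore at least $1/\kappa$, where $\kappa:=4^\rho$.

The sixth Hermite tensor $H_6$ satisfies

$$
\mathbb E[yH_6(x)]=\frac3{\sqrt{2\pi}}\sum_ta_tv_t^{\otimes6}.
$$

Divide by the constant and contract two indices, first with the identity and then with the diagonal matrix that multiplies block $j$ by $j$. This yields

$$
M_0=VDV^\top,\qquad M_1=V\Gamma DV^\top,
$$

where $D=\operatorname{diag}(a_t)$, $\Gamma=\operatorname{diag}(\gamma_t)$, and $\gamma_t=t+\sum_jj\|w_j\|^2\in[0,n]$. Note that $\|M_0\|\le1$.

Set $\eta:=\varepsilon^2/(32n^4\kappa^2)$. The entries of $yH_6(x)$ have bounded variance. Within the stated time we thus obtain, with probability at least $5/6$, symmetric estimates satisfying $\|\hat M_j-M_j\|\le\eta^2/(n+1)$. For each $\gamma\in\eta^2\mathbb Z\cap[0,n]$, compute

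$$
\hat N:=\hat M_1-\gamma\hat M_0,\qquad\Pi:=\eta^2(\hat N^2+\eta^2I)^{-1}.
$$

Reshape $\hat M_0\Pi$ into an $n\times n^3$ matrix along its first index and normalize its nonzero columns. List the zero filter and all $m$ patches of these columns, with both signs.

We may assume $\|f\|_{L^2}>\varepsilon/2$, so some index $t$ has $|a_t|\ge\varepsilon/(2n)$. Take a grid point with $|\gamma-\gamma_t|\le\eta^2$, and put $N:=V(\Gamma-\gamma_tI)DV^\top$. Then $\|\hat N-N\|\le2\eta^2$. The spectral theorem gives

$$
\|\Pi\|\le1,\qquad\|\hat N\Pi\|\le\eta/2,\qquad\|(I-\Pi)g\|\le\|\hat Ng\|/(2\eta)\quad\text{for all }g.
\tag{7}
$$

It follows that $\|N\Pi\|\le\eta$, and so $\|(\Gamma-\gamma_tI)DV^\top\Pi\|\le\kappa\eta$. Since $|\gamma_{t'}-\gamma_t|\ge1$ for $t'\ne t$, deleting row $t$ from $DV^\top\Pi$ leaves a matrix of norm at most $\kappa\eta$. Using $\|V\|\le\sqrt n$, we obtain

$$
\hat M_0\Pi=(v_t\otimes v_t)\,b^\top+E,\qquad b:=a_t\Pi(v_t\otimes v_t),\qquad\|E\|\le2n\kappa\eta.
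$$

To bound $b$ from below, choose $g$ with $V^\top g=\mathbf e_t$ and $\|g\|\le\kappa$. Then $Ng=0$, and (7) gives $\|(I-\Pi)g\|\le\kappa\eta\le1/2$. Hence $|\langle b,g\rangle|\ge|a_t|/2$, and $\|b\|\ge\varepsilon/(4n\kappa)$.

After reshaping, some column therefore has the form $cv_t+e$ with $|c|\ge n^{-3/2}\|b\|$ and $\|e\|\le\|E\|$. Its normalization is within $2\|e\|/|c|\le\varepsilon/2$ of $\pm v_t$. The list thus contains a filter within $\varepsilon/2$ of $w$, and Lemma 1 applies. ∎

## 6. HARDNESS FOR GAUSSIAN INPUTS

Theorem 3 gives polynomial time for $\rho=O(\log n)$. We finally show that this range is optimal up to a factor $\log\log n$.

**Assumption 2.** Let $S\subseteq\{1,\dots,s\}$ be an unknown set of size $k$. A noisy parity sample is a pair $(\xi,\nu\prod_{i\in S}\xi_i)$, where $\xi$ is uniform in $\{\pm1\}^s$ and $\nu$ is an independent sign of mean $1/2$. For every $C$ there is a constant $k$ such that no algorithm running in time $s^C$ distinguishes such samples from uniform ones with advantage $1/2$, for every $S$ and all large $s$.

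Known algorithms need time $s^{\Omega(k)}$; see [23]. Sparse parities were used to prove hardness of *agnostic* learning under Gaussian inputs in [24, 25]. There it suffices for the labels to correlate with a hypothesis, whereas here their conditional mean must equal the network.

**Theorem 4.** *Let Assumption 2 hold, and let $\rho=\rho(s)\le s$ be efficiently computable with $\rho/(\log s\log\log s)\to\infty$. No algorithm running in time $\mathrm{poly}(n)$ learns networks of stride $s$ and overlap $\rho(s)$ from Gaussian inputs to error $\varepsilon=(\log n)^{-5}$. This is true even if $n\le2s^2$, the output weights are known, and $|y-f(x)|\le2$.*

A non-linearity of degree $j$ widens the spectrum of a filter output at most $j$-fold. This classical fact is used, for $j=2$, in the analysis of scattering networks in [26]. We choose a filter so narrow that these widened spectra almost miss the spectrum of the output weights. The window below is a discrete version of Ingham's product construction [27].

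**Lemma 2.** *Let $p$ be a sufficiently large power of two, let $\ell:=p(\log_2p+1)+1$ and $\Lambda:=\sqrt p/2$, and put $\alpha_t:=(-1)^t2^{-p}\binom pt$ for $0\le t\le p$. There is an explicit unit vector $h\in\mathbb R^\ell$ with the following property. If $(u_t)$ is a centered stationary Gaussian sequence with covariance $R(t):=\sum_jh_jh_{j+t}$, then*

$$
F:=\sum_t\alpha_t\sigma(u_t),\qquad F_{\mathrm{hi}}:=-\frac1\pi\int_\Lambda^\infty\sum_t\alpha_t\cos(\lambda u_t)\,\frac{d\lambda}{\lambda^2}
$$

*satisfy, for an absolute constant $c>0$,*

$$
\|F-F_{\mathrm{hi}}\|_{L^2}\le e^{-cp},\qquad\|F\|_{L^2}\ge c\,\ell^{-17/4}.
\tag{8}
$$

*Proof.* Let $h$ be the normalized coefficient sequence of

$$
H(\zeta):=\prod_{l=0}^{\log_2p}\Big(\frac{1+\zeta^{2^l}}2\Big)^{p/2^l}.
$$

For $\pi/(2p)\le|\theta|\le\pi$, choose $l$ with $\pi/2\le2^l|\theta|\le\pi$. The corresponding factor shows that $|H(e^{i\theta})|^2\le2^{-p/2^l}\le2^{-p|\theta|/\pi}$. Hence $|H(e^{i\theta})|^2\le2e^{-p|\theta|/5}$ on all of $[-\pi,\pi]$.

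The coefficients of $H$ form a probability distribution of variance $\frac p4\sum_l2^l\le p^2/2$. By Chebyshev's inequality, half of its mass lies on at most $2p$ integers, so $\|H\|^2\ge1/(8p)$. Let $\Theta$ have density $|H(e^{i\theta})|^2/(2\pi\|H\|^2)$ on $[-\pi,\pi]$. Then $R(t)=\mathbb Ee^{it\Theta}$, and $p\Theta$ is symmetric with density at most $3e^{-|\cdot|/5}$. Consequently $\mathbb Ee^{\gamma p\Theta}\le e^{C_0\gamma^2}$ for $|\gamma|\le1/10$, with an absolute constant $C_0$. Chernoff's bound gives, for independent copies,

$$
\mathbb P(|\Theta_1+\dots+\Theta_j|\ge1)\le e^{-\Omega(p)},\qquad j\le p.
$$

Now define

$$
Q_j:=\sum_{t,t'}\alpha_t\alpha_{t'}R(t-t')^j=\mathbb E\sin^{2p}\Big(\frac{\Theta_1+\dots+\Theta_j}2\Big).
$$

We have $Q_0=0$, $0\le Q_j\le1$ for all $j$, and $Q_j\le e^{-\Omega(p)}$ for $j\le p$.

Put $C_\lambda:=\sum_t\alpha_t\cos(\lambda u_t)$. The identities

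$$
\sigma(u)=\frac u2+\frac1\pi\int_0^\infty\frac{1-\cos\lambda u}{\lambda^2}\,d\lambda,\qquad\sum_t\alpha_t=0
$$

imply

$$
F-F_{\mathrm{hi}}=\frac12\sum_t\alpha_tu_t-\frac1\pi\int_0^\Lambda C_\lambda\,\frac{d\lambda}{\lambda^2}.
$$

The first term has norm $\sqrt{Q_1}/2$. For the second, use $\mathbb E[\cos(\lambda u_t)\cos(\lambda u_{t'})]=e^{-\lambda^2}\cosh(\lambda^2R(t-t'))$. With $X$ Poisson of mean $\lambda^2\le p/4$, this gives

$$
\|C_\lambda\|_{L^2}^2=e^{-\lambda^2}\sum_{j\ge2\text{ even}}\frac{\lambda^{2j}}{j!}Q_j\le\lambda^4\,\mathbb EQ_{X+2}\le\lambda^4e^{-\Omega(p)},
$$

because $\mathbb P(X\ge p-1)\le2^{1-p}\,\mathbb E2^X\le2^{1-p}e^{p/4}$. Minkowski's inequality proves the first bound in (8).

For the second bound, let $T$ denote the shift by $t\ne0$. Since $T^\ell h\perp h$, we have $\sqrt2\le\ell\|h-Th\|$, and therefore $0\le R(t)\le1-\ell^{-2}$. For $j:=2\ell^3$, it follows that

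$$
Q_j\ge\|\alpha\|^2-e^{-2\ell}\ge\frac1{2\ell}.
$$

The squared normalized Hermite coefficient of $\sigma$ of even order $j$ is $((j-3)!!)^2/(2\pi j!)=\Theta(j^{-5/2})$. The Hermite component of $F$ of order $j$ thus has squared norm $\Theta(j^{-5/2})Q_j=\Omega(\ell^{-17/2})$. ∎

*Proof of Theorem 4.* Suppose a learner runs in time $n^C$. For every fixed $k$, we construct a distinguisher whose running time is a power of $s$ that does not depend on $k$.

Let $p$ be the smallest power of two exceeding $K\log s$, where $K=K(C,k)$ is a large constant. For large $s$, the length $\ell$ in Lemma 2 is at most $\rho$, and we pad $h$ with zeros. Set

$$
m:=p+1,\qquad w_j:=h_j\,k^{-1/2}\mathbf 1_S,\qquad a:=2^{-k-1}\alpha.
$$

Then $n\le2s^2$ and $f=2^{-k-1}F$. Put $f_{\mathrm{hi}}:=2^{-k-1}F_{\mathrm{hi}}$, so that $|f_{\mathrm{hi}}|\le1/2$. With $g_{t,i}:=\sum_jh_jx_{t+j,i}$, we have $u_t=k^{-1/2}\sum_{i\in S}g_{t,i}$. For fixed $t$, the $g_{t,i}$ are independent standard Gaussians.

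Consider the following experiment.

i) Independently draw $t$ with probability $|\alpha_t|$, $\lambda\ge\Lambda$ with density $\Lambda/\lambda^2$, and $\vartheta$ uniformly from $[0,2\pi)$. Put $\psi(g):=\cos(\lambda g/\sqrt k+\vartheta)$.

ii) Draw $x\sim\mathcal N(0,I)$, and then independent signs $\xi_i$ with means $\psi(g_{t,i})$. Put $b:=\nu\prod_{i\in S}\xi_i$.

iii) Draw a sign $y$ with mean $-\operatorname{sgn}(\alpha_t)\,b\cos(k\vartheta)/(\pi\Lambda)$.

When the product below is expanded into exponentials, only the two terms of frequency $\pm k$ in $\vartheta$ survive the average. Hence

$$
\mathbb E_\vartheta\Big[\cos(k\vartheta)\prod_{i\in S}\psi(g_{t,i})\Big]=2^{-k}\cos(\lambda u_t).
$$

Averaging over $\nu$, $t$, and $\lambda$ gives $\mathbb E[y\,|\,x]=f_{\mathrm{hi}}(x)$.

Compare this experiment with the following admissible example distribution. The input is Gaussian, $y$ is a sign of mean $f(x)$ if $|f(x)|\le1$, and $y=f(x)$ otherwise. Because $|f_{\mathrm{hi}}|\le1/2$, the two laws of $(x,y)$ have total variation distance at most

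$$
2\,\mathbb E|f-f_{\mathrm{hi}}|\le e^{-cp}.
$$

We can simulate the experiment from a parity sample $(\xi,b)$ without knowing $S$. Perform i), draw $x$ from its conditional law given $\xi$, and perform iii). The conditional law is sampled channel by channel: propose a Gaussian $i$-th channel and accept it with probability $(1+\xi_i\psi(g_{t,i}))/2$.

The only discrepancy is the law of $\xi$. In the experiment, given $(t,\lambda,\vartheta)$, its entries are independent with mean $e^{-\lambda^2/(2k)}\cos\vartheta$, whereas in the simulation they are uniform. This costs at most $se^{-p/(8k)}$ in total variation. For $K$ large enough, each simulated example is therefore within $n^{-C-1}$ of an admissible one. Real variables need only be generated to the polynomially many bits that the learner can read, with exponentially small error.

Run the learner on simulated examples and clip its hypothesis to $[-1,1]$, obtaining $\tilde f$. For parity samples, with probability at least $2/3-o(1)$, we have $\|\tilde f-f_{\mathrm{hi}}\|_{L^2}\le2\varepsilon$. Since $\ell=O(\log s\log\log s)$, (8) gives $\|f_{\mathrm{hi}}\|_{L^2}\ge3\varepsilon$ for large $s$. On a fresh simulated example,

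$$
\mathbb E[y\tilde f(x)]\ge\|f_{\mathrm{hi}}\|_{L^2}\big(\|f_{\mathrm{hi}}\|_{L^2}-2\varepsilon\big)-o(\varepsilon^2)\ge2\varepsilon^2.
$$

For uniform samples $(\xi,b)$, the label $y$ is a uniform sign independent of $x$, and this expectation is zero. Averaging over $s$ fresh examples separates the two cases with advantage $2/3-o(1)$. The exponent of the running time depends only on $C$, which contradicts Assumption 2. ∎

As in Section 4, the conclusion carries over to stride one. The proof uses label noise whose law depends on $x$, as permitted in [3]. Whether large overlap is also hard for Gaussian inputs with exact labels, or with independent additive noise, remains open.
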